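# The optimal eigenvalue region given by the Metropolis-Hastings reversiblizations of a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the two Metropolis-Hastings (MH) reversiblizations $M_1,M_2$ of a Markov kernel $P$ reveal about its complex spectrum. All operators are considered on mean-zero square-integrable functions. We construct an explicit compact convex set $\mathcal R$ such that, if the spectra of $M_1$ and $M_2$ lie in $[c-r,c+r]$, then the spectrum of $P$ lies in $c+r\mathcal R$. Random walks on finite cyclic groups show that no smaller closed set has this property. In each quadrant, $\mathcal R$ has one side for every rational number $q/p\ge2$, whose equation involves the Lovász theta number of a power of the $q$-cycle. The extreme points of $\mathcal R$ form a Cantor set of Hausdorff dimension $2/3$. For chains with $P+P^*$ positive semidefinite, we determine the closure of the set of possible eigenvalues under any positive upper bound on the spectrum of $M_1$. We also prove that $\|P\|\le\frac4\pi\max\{\|M_1\|,\|M_2\|\}$ and $\|P-P^*\|\le\frac2\pi\|M_1-M_2\|$, and that both constants are optimal.

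**AMS 2020 subject classifications**: Primary 60J05, 60J10; Secondary 15A60, 15B51, 42A82

**Keywords**: non-reversible Markov chain; Metropolis-Hastings reversiblization; eigenvalue region; numerical range; Lovász theta number

## 1. Introduction

Let $P$ be a Markov kernel with stationary distribution $\nu$ and time-reversal $P^*$. (We reserve the letter $\pi$ for the number.) If $P$ is not reversible, its spectrum may be complex, so that a mode has a frequency as well as a rate of decay. We recall three approaches to locating this spectrum.

The first approach restricts the size or the entries of the matrix. Karpelevič (1951) determined the possible eigenvalues of stochastic matrices of a given order. Pick (1922) gave a sharp bound on their imaginary parts in terms of the order and the largest entry of the antisymmetric part, valid for all real matrices. Stochastic matrices with small off-diagonal entries are studied by Agaev and Chebotarev (2005) and Chebotarev (2026), and doubly stochastic matrices by Verbeken and Ginis (2026).

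The second approach bounds the ratios of forward to backward rates around cycles. We refer to Kolchinsky et al. (2026) for recent results.

The third approach, going back to Fill (1991) and continued by Paulin (2015), compares $P$ with self-adjoint operators. Choi (2020) proposed to use two MH kernels $M_1$ and $M_2$, which equal $\min\{P,P^*\}$ and $\max\{P,P^*\}$ off the diagonal. Choi and Huang (2020) and Choi and Wolfer (2023) developed these constructions further. Suppose that the spectra of both kernels on mean-zero functions lie in $[a,b]$. Corollary 3.1 of Choi (2020) then places the nontrivial spectrum of $P$ in the strip $a\le\operatorname{Re}z\le b$. The Weyl inequalities of that paper also concern the symmetric part of $P$, and its Lemma 6.1 bounds the norm of $P$ by four terms built from the MH kernels of $P$ and $P^2$. To our knowledge, the optimal form of the strip and of the norm bound has not been determined.

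We determine both. Our contributions are as follows.

1. We replace the strip by $c+r\mathcal R$, where $c=(a+b)/2$, $r=(b-a)/2$ and $\mathcal R$ is an explicit convex set (Theorem 4.1). This holds on any state space. Conversely, let $a+b\ge0$ and $b<1$. Then every interior point of $c+r\mathcal R$ with real part at least $c$ is an eigenvalue of a finite chain whose MH spectra lie in $[a,b]$. If also $1-b\ge2(b-a)$, the same is true of every interior point (Theorem 4.2). Hence $\mathcal R$ cannot be replaced by a smaller closed set.

2. We describe the boundary of $\mathcal R$ completely (Theorem 3.2). The inequalities defining $\mathcal R$ are indexed by the rationals $\tau\ge2$. For $\tau=2,\ 5/2,\ 3,\ 4$ they read
$$|y|\le\frac2\pi,\qquad \frac{\tan(\pi/5)}5|x|+|y|\le\frac{\sqrt5}\pi,\qquad \frac{|x|}{\sqrt3}+|y|\le\frac3\pi,\qquad |x|+|y|\le\frac4\pi .$$
Every inequality gives a side of positive length, and the extreme points form a Cantor set of dimension $2/3$. In particular, the optimal region cannot be described by finitely many polynomial inequalities.

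3. We prove the norm bounds in the abstract and construct chains showing that $4/\pi$ and $2/\pi$ cannot be lowered (Theorem 5.1).

The proof reduces the problem to a linear program for positive definite probability measures on the circle, which we solve by duality in the manner of Delsarte (1973). We use a known family of trigonometric polynomials. Ivanov et al. (2005) used them to solve Turán's extremal problem for periodic functions (see also Ivanov, 2006), and Bachoc et al. (2013) used them to compute the theta number of Lovász (1979) for powers of cycles. Our linear program has a different objective. What is new is the reduction, the passage from these polynomials to the sides of $\mathcal R$, and the proof that these sides account for the whole boundary.

Section 2 introduces the MH kernels and the polynomials. Section 3 solves the linear program and describes $\mathcal R$. The eigenvalue region and the extremal chains are in Section 4, and the norm bounds are in Section 5.

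## 2. Preliminaries

Throughout, $P$ is a Markov kernel on a measurable space, with stationary distribution $\nu$. We write $L^2$ for the complex space $L^2(\nu)$, and $L^2_0$ for its subspace of mean-zero functions, assumed nonzero. The operator norm on $L_0^2$ is $\|\cdot\|_0$. For a self-adjoint operator $M$ preserving $L_0^2$, the smallest and largest points of its spectrum there are $\lambda(M)$ and $\Lambda(M)$. The numerical range
$$\mathcal W(P):=\{\langle Pf,f\rangle: f\in L^2_0,\ \|f\|=1\}$$
contains the spectrum $\sigma(P|L^2_0)$ in its closure.

### 2.1. The Metropolis-Hastings kernels

Put $S:=(P+P^*)/2$ and $A:=(P-P^*)/2$. Let $F(du,dv):=\nu(du)P(u,dv)$, and let $\check F$ be its image under $(u,v)\mapsto(v,u)$. The measure $J:=\frac12|F-\check F|$ is symmetric, and $J\le\frac12(F+\check F)$. Define a self-adjoint operator $L$ by
$$\langle Lf,f\rangle=\frac12\iint|f(u)-f(v)|^2\,J(du,dv).\tag{2.1}$$
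With $\frac12(F+\check F)$ in place of $J$, this formula gives $I-S$. Hence
$$0\le L\le I-S,\qquad L1=0.\tag{2.2}$$
For fixed $\nu$, the operator $L$ depends only on $A$.

**Definition 2.1** (MH kernels and MH intervals). The MH kernels of $P$ are $M_1:=S+L$ and $M_2:=S-L$. An interval $[a,b]$ with $a<b$ is an *MH interval* for $P$ if $a\le\lambda(M_2)$ and $\Lambda(M_1)\le b$. We always write $c:=(a+b)/2$ and $r:=(b-a)/2$.

When $P$ and $P^*$ have densities, these are the kernels of Choi (2020, Definitions 3.1 and 3.2), because the minimum and maximum of two numbers are their mean minus and plus half their distance. Since $M_2\le M_1$, an MH interval is an interval containing the spectra of both kernels on $L_0^2$.

**Lemma 2.1.** *The interval $[a,b]$ is an MH interval for $P$ if and only if*
$$|\langle(S-cI)f,f\rangle|\le r\|f\|^2-\langle Lf,f\rangle,\qquad f\in L^2_0.\tag{2.3}$$
*In this case $\|L\|\le r$ on the whole of $L^2$.*

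**Proof.** The two signs in (2.3) express $M_1\le bI$ and $M_2\ge aI$ on $L_0^2$. They imply $L\le rI$ on $L^2_0$, and the last claim follows from (2.2). ∎

### 2.2. A family of trigonometric polynomials

Let $\mathbb Q_{\ge2}:=\mathbb Q\cap[2,\infty)$, and write $\tau\in\mathbb Q_{\ge2}$ as $q/p$ in lowest terms. Put $\zeta:=e^{2\pi i/q}$ and $\omega:=\zeta^s$, where $ps\equiv1\pmod q$. Thus $\omega^p=\zeta$. Define
$$T_\tau(z):=\prod_{j=1}^{p-1}\frac{z+z^{-1}-\omega^j-\omega^{-j}}{2-\omega^j-\omega^{-j}}=\sum_{|j|<p}t_jz^j,\qquad Z_\tau:=\bigcup_{j=1}^{p-1}\{\lfloor j\tau\rfloor,\lfloor j\tau\rfloor+1\}.$$
For $p=1$ this means $T_\tau=1$ and $Z_\tau=\emptyset$. The next lemma is known. We include a proof following Bachoc et al. (2013, Section 3).

**Lemma 2.2.**

(i) *The set $Z_\tau$ consists of $2p-2$ elements of $\{2,\dots,q-2\}$, and $\{\zeta^n:n\in Z_\tau\}=\{\omega^j:0<|j|<p\}$ is the zero set of $T_\tau$. In particular, $Z_\tau$ is invariant under $n\mapsto q-n$ and does not contain $q/2$.*

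(ii) *$T_\tau(\zeta^n)\ge0$ for every integer $n$, and $T_\tau(\zeta)>0$.*

(iii) *$t_j=t_{-j}>0$ for $|j|<p$, and $\sum_jt_j=1$.*

**Proof.** We may assume $p\ge2$, so that $\tau>2$.

(i) The numbers $\omega^j$, $|j|<p$, are distinct because $2p-2<q$. Write $jq=p\lfloor j\tau\rfloor+e_j$. As $j$ runs through $1,\dots,p-1$, so does $e_j$. Modulo $q$,
$$\lfloor j\tau\rfloor\equiv-se_j,\qquad \lfloor j\tau\rfloor+1\equiv s(p-e_j).$$
This identifies the two sets. Also $\lfloor\tau\rfloor\ge2$ and $\lfloor(p-1)\tau\rfloor+1=q-\lceil\tau\rceil+1\le q-2$.

(ii) The real function $T_\tau(e^{i\theta})$ equals $1$ at $\theta=0$, and its zeros are simple. By (i), they form disjoint pairs of consecutive multiples of $2\pi/q$. The function is therefore negative only strictly between the members of a pair. Finally, $1\notin Z_\tau$.

(iii) Clearly $T_\tau(z)=T_\tau(1/z)$ and $T_\tau(1)=1$. For a constant $C>0$,
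$$G(z):=\prod_{|j|<p}(1-\omega^jz)=C(1-z)z^{p-1}T_\tau(z).$$
Write $G(z)=\sum_kg_kz^k$. Comparing coefficients in $G(\omega z)(1-\omega^{1-p}z)=G(z)(1-\omega^pz)$ gives
$$(\omega^k-1)g_k=(\omega^k\zeta^{-1}-\zeta)g_{k-1}.$$
For $1\le k<p$ we have $\omega^k=\zeta^m$ with $m\in Z_\tau$, so
$$g_k=\frac{\sin(\pi(m-2)/q)}{\sin(\pi m/q)}\,g_{k-1}.$$
Since $g_0=1$, all of $g_0,\dots,g_{p-1}$ are non-negative. Thus $Ct_{k-p+1}=g_0+\dots+g_k>0$ for $0\le k<p$. ∎

We set $w_n:=T_\tau(\omega^n)\ge0$ and
$$\vartheta_\tau:=\sum_{n=0}^{q-1}w_n=qt_0,\qquad \alpha_\tau:=\sum_{n=0}^{q-1}w_n\Big(1-\frac{2n}q\Big)\sin\frac{2\pi n}q.\tag{2.4}$$
Every term of $\alpha_\tau$ is non-negative. For an integer $m\ge2$ we have $\vartheta_m=m$ and $\alpha_m=\cot(\pi/m)$.

*Remark 2.1.* By Bachoc et al. (2013, Theorem 1.2), $\vartheta_{q/p}$ is the Lovász theta number of the graph on $\mathbb Z/q\mathbb Z$ in which distinct vertices at cyclic distance less than $p$ are adjacent. The proofs below do not use this fact.

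## 3. An extremal problem on the circle

We identify $\mathbb T:=\mathbb R/2\pi\mathbb Z$ with $(-\pi,\pi]$, and write $\mathbb T_N$ for its subgroup of order $N$. For a finite symmetric measure $\mu$ on $\mathbb T$, put $\hat\mu(k):=\int\cos k\theta\,\mu(d\theta)$.

Let $\mathcal P$ be the set of symmetric probability measures with $\hat\mu(k)\ge0$ for every integer $k$. Let $\mathcal P_{\rm fin}$ consist of those members of $\mathcal P$ that are supported on some $\mathbb T_N$. We seek the joint range of
$$X(\mu):=\hat\mu(1),\qquad Y(\mu):=\int|\sin\theta|\,\mu(d\theta).$$

### 3.1. Main results

**Definition 3.1** (The region $\mathcal R$). With the constants (2.4), let
$$\mathcal R:=\Big\{x+iy:\ \alpha_\tau|x|+|y|\le\frac{\vartheta_\tau}{\pi}\ \text{ for all }\tau\in\mathbb Q_{\ge2}\Big\},\qquad \mathcal R_+:=\mathcal R\cap\{\operatorname{Re}z\ge0\}.$$

**Theorem 3.1.** *The set $\{X(\mu)+iY(\mu):\mu\in\mathcal P\}$ is the part of $\mathcal R$ in the closed first quadrant. If $x+iy$ is an interior point of $\mathcal R$, then $(|x|,|y|)=(X(\mu),Y(\mu))$ for some $\mu\in\mathcal P_{\rm fin}$.*

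To locate the sides of $\mathcal R$, define for real $\tau\ge2$
$$\xi(\tau):=\prod_{j\ge1}\Big(1-\frac2{\lfloor j\tau\rfloor(\lfloor j\tau\rfloor+1)}\Big).$$
Write $\xi(\tau-)$ for its left limit, with $\xi(2-):=0$. For $\tau\in\mathbb Q_{\ge2}$ put
$$I_\tau:=[\xi(\tau-),\xi(\tau)],\qquad \ell_\tau(x):=\vartheta_\tau/\pi-\alpha_\tau x.$$

**Theorem 3.2** (Shape of the region). *We have $\mathcal R=\{x+iy:|x|\le1,\ |y|\le\Phi(|x|)\}$ for a continuous concave function $\Phi$ on $[0,1]$. Moreover:*

(i) *The intervals $I_\tau$, $\tau\in\mathbb Q_{\ge2}$, are non-degenerate and pairwise disjoint, and their lengths sum to $1$. We have $\Phi(x)=\ell_\tau(x)$ if and only if $x\in I_\tau$.*

(ii) *The extreme points of $\mathcal R$ form a Cantor set of Hausdorff dimension $2/3$. In particular, $\mathcal R$ is not semialgebraic.*

### 3.2. Proofs of Theorem 3.1 and Theorem 3.2

We begin with the inequalities and their cases of equality. Let $N_\tau:=\bigcup_{j\ge1}\{\lfloor j\tau\rfloor,\lceil j\tau\rceil\}$.

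**Lemma 3.1.** *For $\tau\in\mathbb Q_{\ge2}$ and $\mu\in\mathcal P$, we have $Y(\mu)\le\ell_\tau(X(\mu))$. Equality holds if and only if $\mu$ is supported in $[-2\pi/\tau,2\pi/\tau]$ and $\hat\mu$ vanishes on $N_\tau$.*

**Proof.** Put $\theta_n:=2\pi n/q$ and $W:=\sum_{n=0}^{q-1}w_n\delta_{\theta_n}$. By Lemma 2.2, $W$ is a symmetric non-negative measure, with
$$w_0=1,\qquad w_1=\dots=w_{p-1}=0,\qquad w_p=T_\tau(\zeta)>0.$$
Expanding $T_\tau$ shows that $\hat W(k)=qt_j$ if $k\equiv js\pmod q$ with $|j|<p$, and $\hat W(k)=0$ otherwise. So $\hat W$ is bounded and non-negative. For $k\ge1$ it is positive exactly when $k\bmod q\in\{0\}\cup Z_\tau$, that is, when $k\in N_\tau$. In particular $\hat W(1)=0$.

Define continuous even functions
$$U(\theta):=\frac2\pi\sum_{k\ge2}\frac{\hat W(k)}{k^2-1}\cos k\theta,\qquad V(\theta):=\frac{\vartheta_\tau}\pi-\alpha_\tau\cos\theta-U(\theta).$$
Multiplying the series $\sum_{k\ge1}k^{-1}\sin k\theta=(\pi-\theta)/2$ by $\sin\theta$ gives
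$$\sum_{k\ge2}\frac{\cos k\theta}{k^2-1}=\frac12+\frac{\cos\theta}4-\frac{\pi-\theta}2\sin\theta,\qquad0\le\theta\le2\pi.$$
Integrating against $W$ and using $\hat W(1)=0$, we get $U(0)=\vartheta_\tau/\pi-\alpha_\tau$. Hence $V(0)=0$.

In the sense of distributions,
$$V''+V=\frac{\vartheta_\tau}\pi+\frac2\pi\sum_{k\ge2}\hat W(k)\cos k\theta=2W.$$
Thus $V''+V=0$ between the points $\theta_n$, and $V'$ jumps by $2w_n$ at $\theta_n$. Evenness and $w_0=1$ give $V'(0+)=1$. Solving the equation on $[0,\pi]$, we obtain
$$V(\theta)=|\sin\theta|+D(\theta),\qquad D(\theta):=2\sum_{0<\theta_n<|\theta|}w_n\sin(|\theta|-\theta_n),\qquad|\theta|\le\pi.$$
The function $D$ is non-negative, and it vanishes exactly when $|\theta|\le\theta_p=2\pi/\tau$. Integration against $\mu$ yields
$$\ell_\tau(X(\mu))-Y(\mu)=\frac2\pi\sum_{k\ge2}\frac{\hat W(k)\hat\mu(k)}{k^2-1}+\int D\,d\mu .$$
Every term on the right is non-negative, and both claims follow. ∎

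The next lemma shows that $\xi$ increases only by jumps.

**Lemma 3.2.** *The function $\xi$ is strictly increasing and right-continuous, with $\xi(2)=1/2$ and $\xi(\tau)\to1$ as $\tau\to\infty$. The intervals $I_\tau$ are pairwise disjoint, and their union has full measure in $[0,1]$. For $q/p>2$ in lowest terms, the length of $I_{q/p}$ lies between two positive absolute multiples of $q^{-3}$.*

**Proof.** The identity
$$1-\frac2{n(n+1)}=\Big(1-\frac1{n^2}\Big)\Big(1-\frac1{(n+1)^2}\Big)\tag{3.1}$$
gives $\xi(2)=\prod_{n\ge2}(1-n^{-2})=1/2$. The limit at infinity follows by dominated convergence.

When $\lfloor j\tau\rfloor$ increases from $n-1$ to $n\ge3$, the logarithm of the $j$th factor of $\xi$ increases by
$$d_n:=\log\Big(1+\frac4{(n+1)^2(n-2)}\Big)\asymp n^{-3}.$$
Consequently, for $2\le\tau<\tau'$,
$$\log\xi(\tau')-\log\xi(\tau)=\sum_{q/p\in(\tau,\tau']}\ \sum_{i\ge1}d_{iq},$$
where the outer sum is over fractions in lowest terms. So $\log\xi$ is the sum of its jumps, and it has a jump of order $q^{-3}$ at every $q/p>2$. The remaining claims follow because the exponential is bi-Lipschitz on $[-\log2,0]$ and $I_2=[0,1/2]$. ∎

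We now construct extremal measures above both endpoints of $I_\tau$. Put $n_j^+:=\lfloor j\tau\rfloor$ and $n_j^-:=\lceil j\tau\rceil-1$.

**Lemma 3.3.** *For each $\tau\in\mathbb Q_{\ge2}$ there are $\mu_\tau^+,\mu_\tau^-\in\mathcal P$ such that:*

(i) *they are weak limits of measures in $\mathcal P_{\rm fin}$ and are supported in $[-2\pi/\tau,2\pi/\tau]$;*

(ii) *$\hat\mu_\tau^\pm$ vanishes at $n_j^\pm$ and $n_j^\pm+1$ for every $j\ge1$;*

(iii) *$X(\mu_\tau^+)=\xi(\tau)$ and $X(\mu_\tau^-)=\xi(\tau-)$.*

*In particular, $Y(\mu_\tau^\pm)=\ell_\tau(X(\mu_\tau^\pm))$.*

**Proof.** For $\mu_2^-$ take the uniform distribution on $\mathbb T$, which is the limit of those on $\mathbb T_N$. We turn to the other cases.

For $\sigma=q/p\in\mathbb Q_{\ge2}$, let $\mu_\sigma:=\sum_{|j|<p}t_j\delta_{2\pi j/q}$, where the $t_j$ are the coefficients of $T_\sigma$. Then $\hat\mu_\sigma(k)=T_\sigma(\zeta^k)$. By Lemma 2.2, $\mu_\sigma\in\mathcal P_{\rm fin}$ and $\hat\mu_\sigma$ vanishes on $Z_\sigma$. Its support lies in $[-2\pi/\sigma,2\pi/\sigma]$, and
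$$X(\mu_\sigma)=T_\sigma(\zeta)=\prod_{n\in Z_\sigma,\ n<q/2}\Big(1-\frac{\sin^2(\pi/q)}{\sin^2(\pi n/q)}\Big).\tag{3.2}$$

Let $\sigma$ tend to $\tau$ strictly from above or strictly from below, according to the sign, along a sequence on which $\mu_\sigma$ converges weakly. Call the limit $\mu_\tau^\pm$. Along this sequence $p,q\to\infty$, and for each fixed $j$ we eventually have $\lfloor j\sigma\rfloor=n_j^\pm$. This proves (i) and (ii).

The ratio of squared sines in (3.2) tends to $n^{-2}$. It is at most $\pi^2/(4n^2)$, and $n\ge2$. Dominated convergence and (3.1) therefore give
$$X(\mu_\tau^\pm)=\prod_{j\ge1}\Big(1-\frac2{n_j^\pm(n_j^\pm+1)}\Big),$$
which is (iii). Finally, for either sign, $N_\tau\subset\bigcup_j\{n_j^\pm,n_j^\pm+1\}$. So equality holds in Lemma 3.1. ∎

**Proof of Theorem 3.1.** The set $\mathcal K:=\{(X(\mu),Y(\mu)):\mu\in\mathcal P\}$ is a compact convex subset of $[0,1]^2$. The measures $\delta_0$ and $\frac12(\delta_0+\delta_\pi)$ give the points $(1,0)$ and $(0,0)$. Hence
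$$\mathcal K=\{(x,y):0\le x\le1,\ 0\le y\le\Phi(x)\}$$
for a concave upper semicontinuous function $\Phi$. Such a function on $[0,1]$ is continuous.

Let $\Psi:=\inf_\tau\ell_\tau$. By Lemma 3.1, $\Psi\ge\Phi\ge0$ on $[0,1]$. So $\Psi$ is finite, concave and upper semicontinuous there, and hence continuous. By Lemma 3.3, $\Phi=\ell_\tau$ at both endpoints of $I_\tau$. Concavity then gives
$$\Phi=\Psi=\ell_\tau\quad\text{on }I_\tau.\tag{3.3}$$
These intervals have dense union by Lemma 3.2, so $\Phi=\Psi$ on $[0,1]$. The inequality for an integer $\tau=m\ge3$ implies $|x|\le(m/\pi)\tan(\pi/m)$. Letting $m\to\infty$ shows that $|x|\le1$ on $\mathcal R$. This proves the first claim, and also the description of $\mathcal R$ by $\Phi$ in Theorem 3.2.

The image $\mathcal K_{\rm fin}$ of $\mathcal P_{\rm fin}$ is convex and contains $(0,0)$ and $(1,0)$. By Lemma 3.3 and (3.3), its closure contains the graph of $\Phi$ over every $I_\tau$, and therefore equals $\mathcal K$. A convex set in the plane contains the interior of its closure, so $\mathcal K_{\rm fin}$ contains the interior of $\mathcal K$. It also contains the points $(x,0)$ for $0\le x\le1$. Lastly, it contains $(0,y)$ for $0\le y<2/\pi$, by mixing $\frac12(\delta_0+\delta_\pi)$ with the uniform distribution on $\mathbb T_N$ for large $N$. This proves the second claim. ∎

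**Proof of Theorem 3.2.** (i) We first show that the lines $\ell_\tau$ are distinct. Suppose that $\ell_\tau=\ell_{\tau'}$ with $\tau<\tau'$. By Lemma 3.1 applied to $\tau'$, the measure $\mu_\tau^+$ is supported in $[-2\pi/\tau',2\pi/\tau']$. So the entire function $\varphi(z):=\int e^{iz\theta}\mu_\tau^+(d\theta)$ satisfies $\varphi(0)=1$ and $|\varphi(z)|\le e^{2\pi|\operatorname{Im}z|/\tau'}$.

Let $n(t)$ be the number of its zeros in $|z|\le t$. Jensen's formula gives
$$\int_0^R\frac{n(t)}t\,dt\le\frac{4R}{\tau'}.$$
But $\varphi$ vanishes at the distinct points $\pm\lfloor j\tau\rfloor$ and $\pm(\lfloor j\tau\rfloor+1)$, so $n(t)\ge4t/\tau-O(1)$. This is a contradiction for large $R$.

The set where $\Phi=\ell_\tau$ is an interval containing $I_\tau$. If it were larger, it would share a non-degenerate interval with another $I_{\tau'}$, which would force $\ell_\tau=\ell_{\tau'}$. Together with Lemma 3.2, this proves (i).

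(ii) Let $\mathcal E$ be $[1/2,1]$ with the interiors of all the $I_\tau$ removed. It is compact and nowhere dense. It has no isolated points, because the $I_\tau$ are disjoint, $I_2=[0,1/2]$, and no $I_\tau$ contains $1$.

By (i), $\Phi$ is affine near a point $x\in[1/2,1)$ exactly when $x\notin\mathcal E$. Also $\Phi(1)=0$, since $X(\mu)=1$ forces $\mu=\delta_0$. The extreme points of $\mathcal R$ are thus $\pm x\pm i\Phi(x)$ with $x\in\mathcal E$, and they form a Cantor set. The extreme points of a semialgebraic set form a semialgebraic set, so $\mathcal R$ is not semialgebraic. As $\Phi$ is locally Lipschitz on $(0,1)$, it remains to prove that $\dim_H\mathcal E=2/3$.

For the upper bound, fix an integer $m\ge2$. Remove from $[\xi(m),\xi(m+1)]$ the interiors of the $I_{q/p}$ with $p\le Q$. By Lemma 3.2, what remains consists of $O(Q^2)$ intervals, of total length
$$O\Big(\sum_{p>Q}p\cdot p^{-3}\Big)=O(1/Q).$$
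By Hölder's inequality, the sum of the $2/3$-powers of their lengths is $O(1)$. Hence $\dim_H\mathcal E\le2/3$.

For the lower bound we use Diophantine approximation, as is done for Denjoy minimal sets by Kra and Schmeling (2002). Let $B_k$ be the set of irrationals in $(2,3)$ whose fractional parts have all partial quotients at most $k$. Jarník (1928) proved that $\dim_HB_k\to1$ as $k\to\infty$.

Take $\tau<\tau'$ in $B_k$ and put $\delta:=\tau'-\tau$. The convergents $q_n/p_n$ of $\tau$ satisfy $p_0=1$ and $p_{n+1}\le(k+1)p_n$, and $0<q_n/p_n-\tau<p_n^{-2}$ for odd $n$. For the least odd $n$ with $p_n\ge\delta^{-1/2}$, we therefore have
$$\tau<q_n/p_n<\tau',\qquad q_n\le3(k+1)^2\delta^{-1/2}.$$
Lemma 3.2 gives $\xi(\tau')-\xi(\tau)\ge|I_{q_n/p_n}|\ge C_k\delta^{3/2}$ for some $C_k>0$. So the inverse of $\xi$ is Hölder continuous of exponent $2/3$ on $\xi(B_k)\subset\mathcal E$. Hence $\dim_H\mathcal E\ge\frac23\dim_HB_k$, and we let $k\to\infty$. ∎

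### 3.3. Examples

**Example 3.1** (Four sides). For $\tau=5/2$ we have $w_0=1$, $w_1=w_4=0$ and $w_2=w_3=(\sqrt5-1)/2$. This gives the second row of Table 1.

| $\tau$ | $\vartheta_\tau$ | $\alpha_\tau$ | $I_\tau$ (rounded) |
|---|---|---|---|
| $2$ | $2$ | $0$ | $[0,\ 0.5]$ |
| $5/2$ | $\sqrt5$ | $\frac15\tan(\pi/5)$ | $[0.526,\ 0.549]$ |
| $3$ | $3$ | $1/\sqrt3$ | $[0.566,\ 0.730]$ |
| $4$ | $4$ | $1$ | $[0.763,\ 0.835]$ |

Table 1. Some sides of $\mathcal R$.

The lines $\ell_2$ and $\ell_3$ meet at $(\sqrt3/\pi,2/\pi)$. The inequality for $\tau=5/2$ cuts off this corner.

**Example 3.2** (Triangular laws). For an integer $m\ge2$, let $\mu$ have the triangular density on $[-2\pi/m,2\pi/m]$. Then
$$\hat\mu(k)=\Big(\frac{\sin(\pi k/m)}{\pi k/m}\Big)^2,$$
which vanishes on $N_m=\{m,2m,\dots\}$. By Lemma 3.1, $\mu$ gives a point on the side $\tau=m$. For $m=4$, we get $X(\mu)=8/\pi^2$ and $X(\mu)+Y(\mu)=4/\pi$.

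## 4. The eigenvalue region

### 4.1. Main results

**Theorem 4.1** (Inclusion). *Suppose that $[a,b]$ is an MH interval for the Markov kernel $P$. Then*
$$\sigma(P|L_0^2)\subset\overline{\mathcal W(P)}\subset c+r\mathcal R.$$

**Theorem 4.2** (Sharpness). *Suppose that $a<b<1$ and $a+b\ge0$. Let $z$ be an interior point of $\mathcal R$, and assume that $\operatorname{Re}z\ge0$ or that $1-b\ge2(b-a)$. Then there is a random walk on a finite cyclic group, with all transition probabilities positive, that has $[a,b]$ as an MH interval and $c+rz$ as an eigenvalue on $L^2_0$.*

Taking $[a,b]=[-1/5,1/5]$ shows that any closed set which can replace $\mathcal R$ in Theorem 4.1 contains $\mathcal R$, even if only the eigenvalues of finite chains are considered.

When $P+P^*\ge0$, the classical Metropolis chain $M_1$ suffices, and the answer is exact for the whole range of $b$.

**Corollary 4.1.** *Let $0<b\le1$. The union of the sets $\sigma(P|L_0^2)$, over all Markov kernels with $P+P^*\ge0$ and $\Lambda(M_1)\le b$, has closure $b\mathcal R_+$. The closure is the same if only finite chains are allowed.*

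By (2.2), the condition $\Lambda(M_1)\le1$ always holds. Thus $\mathcal R_+$ is the closure of the set of eigenvalues of all finite Markov chains with positive semidefinite additive reversiblization. For example, such a chain has no eigenvalue with imaginary part larger than $2/\pi$.

### 4.2. Proofs of Theorem 4.1, Theorem 4.2 and Corollary 4.1

The reduction to the circle tests $L$ on all integer multiples of the phase of a function.

**Lemma 4.1.** *Suppose that $r>0$ and $\|L\|\le r$. For every unit vector $f\in L^2$ there is $\mu\in\mathcal P$ such that*
$$\langle Lf,f\rangle\ge r(1-X(\mu)),\qquad|\operatorname{Im}\langle Pf,f\rangle|\le rY(\mu).$$

**Proof.** Write $f=\rho e^{i\phi}$ with $\rho=|f|$ and $\phi$ measurable. Let $\mu_0$ be the image of $\rho(u)\rho(v)J(du,dv)$ under the map $(u,v)\mapsto\phi(v)-\phi(u)\in\mathbb T$. This measure is finite and symmetric.

For each $k\ge1$, the function $f_k:=\rho e^{ik\phi}$ is a unit vector, and
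$$|f_k(u)-f_k(v)|^2\ge2\rho(u)\rho(v)\big(1-\cos k(\phi(v)-\phi(u))\big).$$
By (2.1),
$$\int(1-\cos k\theta)\,\mu_0(d\theta)\le\langle Lf_k,f_k\rangle\le r.\tag{4.1}$$
Averaging over $1\le k\le n$ and letting $n\to\infty$ gives $\mu_0(\mathbb T\setminus\{0\})\le r$.

Let $\mu$ be the probability measure that equals $\mu_0/r$ away from $0$ and has its remaining mass at $0$. Then (4.1) shows that $\hat\mu(k)\ge0$ for all $k$, so $\mu\in\mathcal P$. The case $k=1$ of (4.1) gives the first inequality.

Since $\operatorname{Im}(f(v)\overline{f(u)})$ is antisymmetric in $(u,v)$,
$$|\operatorname{Im}\langle Pf,f\rangle|=\frac12\Big|\iint\operatorname{Im}\big(f(v)\overline{f(u)}\big)\,(F-\check F)(du,dv)\Big|\le\int|\sin\theta|\,\mu_0(d\theta).\tag{4.2}$$
The right-hand side is $rY(\mu)$. ∎

**Proof of Theorem 4.1.** Let $f\in L_0^2$ be a unit vector, and write $\langle Pf,f\rangle=c+r(x+iy)$. By Lemma 2.1 we may apply Lemma 4.1. It gives $\mu\in\mathcal P$ with $|y|\le Y(\mu)$ and, by (2.3),
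$$r|x|\le r-\langle Lf,f\rangle\le rX(\mu).$$
Since $\alpha_\tau\ge0$, Lemma 3.1 yields $\alpha_\tau|x|+|y|\le\vartheta_\tau/\pi$ for every $\tau$. Hence $x+iy\in\mathcal R$, and $\mathcal R$ is closed. ∎

For the examples, take $\mu\in\mathcal P_{\rm fin}$ supported on $\mathbb T_N$. Replacing $N$ by a multiple, we may assume $N\ge3$. Put $x:=X(\mu)$ and $y:=Y(\mu)$, and define a random walk on $\mathbb T_N$ by
$$Kf(u):=\int f(u+|\theta|)\,\mu(d\theta).$$
Let $\Pi$ be the matrix with all entries $1/N$. Let $E_{\cos}$ and $E_{\sin}$ be the orthogonal projections onto the functions $\cos$ and $\sin$. Their entries are $\frac2N\cos u\cos v$ and $\frac2N\sin u\sin v$. For $E\in\{0,\ E_{\sin},\ E_{\cos}+E_{\sin}\}$, set
$$P_E:=cI+rK+(1-b)\Pi-2rxE.\tag{4.3}$$

**Lemma 4.2.** *Suppose that $a<b<1$, $a+b\ge0$ and $x<1$. If $E\ne0$, suppose also that $1-b\ge2(b-a)$. Then $P_E$ is doubly stochastic with positive entries, and $[a,b]$ is an MH interval for it.*

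**Proof.** The row and column sums are $c+r+1-b=1$. Since $c\ge0$, the entries are at least $(1-b)/N$ when $E=0$. Otherwise they are at least $(1-b-4rx)/N>0$.

The operator $\bar K:=(K+K^*)/2$ is convolution with $\mu$. Its eigenvalues are the numbers $\hat\mu(k)$, so $\bar K\ge0$. The antisymmetric part of $P_E$ is $r$ times that of $K$. By (2.2) applied to $K$, the operator $L$ of $P_E$ therefore satisfies
$$L\le r(I-\bar K).$$
The range of $E$ lies in the eigenspace of $\bar K$ with eigenvalue $x$. So on $L^2_0$, the symmetric part $S$ of $P_E$ satisfies $S-cI=r\bar K(I-2E)$, where $I-2E$ is a reflection commuting with $\bar K$. It follows that
$$|\langle(S-cI)f,f\rangle|\le r\langle\bar Kf,f\rangle\le r\|f\|^2-\langle Lf,f\rangle,\qquad f\in L_0^2.$$
This is (2.3). ∎

**Proof of Theorem 4.2.** By Theorem 3.1, choose $\mu\in\mathcal P_{\rm fin}$ with $x=|\operatorname{Re}z|<1$ and $y=|\operatorname{Im}z|$. The functions $e^{\pm iu}$ are eigenfunctions of $K$ with eigenvalues $x\pm iy$.

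If $\operatorname{Re}z\ge0$, take $E=0$. Then $P_E$ has the eigenvalues $c+r(x\pm iy)$. Otherwise take $E=E_{\cos}+E_{\sin}$. Then $P_E$ has the eigenvalues $c+r(-x\pm iy)$. In both cases $P_E$ is translation invariant, and Lemma 4.2 applies. ∎

**Proof of Corollary 4.1.** If $S\ge0$ and $\Lambda(M_1)\le b$, then $M_2=2S-M_1\ge-bI$ on $L_0^2$. So $[-b,b]$ is an MH interval. As $\operatorname{Re}\langle Pf,f\rangle\ge0$, Theorem 4.1 gives $\sigma(P|L^2_0)\subset b\mathcal R_+$.

Conversely, let $b<1$ and $a=-b$. The chains $P_0=bK+(1-b)\Pi$ from the preceding proof have positive semidefinite symmetric part, and their eigenvalues cover a dense subset of $b\mathcal R_+$. The case $b=1$ follows by letting $b\uparrow1$. ∎

*Remark 4.1.* For the left half of $\mathcal R$, some restriction on $[a,b]$ is necessary in Theorem 4.2. Suppose that $\lambda(M_2)\ge-1$. Let $f\in L_0^2$ be a unit vector, put $\eta:=\langle Pf,f\rangle$, and let $\mu_0$ be as in the proof of Lemma 4.1. Then
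$$1+\operatorname{Re}\eta=\frac14\iint|f(u)+f(v)|^2\,(F+\check F)(du,dv)\ge\int(1+\cos\theta)\,\mu_0(d\theta),$$
$$1+\operatorname{Re}\eta\ge\langle Lf,f\rangle\ge\int(1-\cos\theta)\,\mu_0(d\theta).$$
Adding these and using (4.2) gives $|\operatorname{Im}\eta|\le1+\operatorname{Re}\eta$. So for $a=-b$ and $10/11<b<1$, the interior point $b(-\frac12+\frac35i)$ of $b\mathcal R$ is not attained. We do not determine the attainable set for a fixed interval outside the ranges of Theorem 4.2.

### 4.3. Example

**Example 4.1** (Rotational tournament). Let $N\ge3$ be odd, let $\mu$ be uniform on $\mathbb T_N$, and let $0<b<1$. The chain $P=bK+(1-b)\Pi$ has
$$S=\Pi,\qquad M_1=bI+(1-b)\Pi,\qquad M_2=-bI+(1+b)\Pi.$$
Its additive reversiblization mixes in one step. Nevertheless, $P$ has the eigenvalue $ibN^{-1}\cot(\pi/2N)$. As $N\to\infty$, this tends to $2ib/\pi$, the midpoint of the top side of $b\mathcal R$.

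## 5. Operator norm bounds

In this section we show that the sides $\tau=4$ and $\tau=2$ of $\mathcal R$ also give optimal norm bounds. Part (i) should be compared with Choi (2020, Lemma 6.1), where the bound is
$$\|M_1\|_0+\|M_2\|_0+|\lambda(M_1(P^2))|^{1/2}+|\lambda(M_2(P^2))|^{1/2}.$$

**Theorem 5.1.** *Let $P$ be a Markov kernel with stationary distribution $\nu$.*

(i) *If $[a,b]$ is an MH interval for $P$, then $\|P-cI\|_0\le4r/\pi$. In particular,*
$$\|P\|_0\le\frac4\pi\max\{\|M_1\|_0,\|M_2\|_0\}.$$

(ii) *We have $\|P-P^*\|_0\le\frac2\pi\|M_1-M_2\|_0$.*

(iii) *Neither constant can be lowered, even for finite chains. More precisely, for $0<\beta\le1/5$, the supremum of $\|P\|_0$ over finite chains with $\max\{\|M_1\|_0,\|M_2\|_0\}\le\beta$ equals $4\beta/\pi$.*

**Proof.** (i) Since $P$ is a real operator, it suffices to bound $\langle(P-cI)f,g\rangle$ for real unit vectors $f,g\in L_0^2$. Put $f_\pm:=(f\pm g)/2$ and $h:=f_++if_-$. Then $\|h\|=1$ and $\operatorname{Im}\langle Ph,h\rangle=2\langle Af_-,f_+\rangle$. Using (2.3) for $f_+$ and $f_-$, we get
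$$\begin{aligned}\langle(P-cI)f,g\rangle&=\langle(S-cI)f_+,f_+\rangle-\langle(S-cI)f_-,f_-\rangle+2\langle Af_-,f_+\rangle\\&\le r-\langle Lh,h\rangle+|\operatorname{Im}\langle Ph,h\rangle|.\end{aligned}$$
By Lemma 4.1, this is at most $r(X(\mu)+Y(\mu))$ for some $\mu\in\mathcal P$. Lemma 3.1 with $\tau=4$ bounds it by $4r/\pi$. For the second claim, take $[a,b]=[-\beta,\beta]$ and let $\beta$ decrease to $\max\{\|M_1\|_0,\|M_2\|_0\}$.

(ii) Since $A$ is skew-adjoint, $\|A\|_0$ is the supremum of $|\operatorname{Im}\langle Ph,h\rangle|$ over unit vectors $h\in L_0^2$. Apply Lemma 4.1 with any $r>\|L\|$, and then Lemma 3.1 with $\tau=2$. This gives $\|A\|_0\le\frac2\pi\|L\|$, and $\|L\|=\|L\|_0$ by (2.2).

(iii) Example 4.1 shows that $2/\pi$ is optimal. Next, let $0<\beta\le1/5$ and $[a,b]=[-\beta,\beta]$, so that $1-b\ge2(b-a)$. By Theorem 3.1 and Example 3.2, we can choose $\mu\in\mathcal P_{\rm fin}$ with $x<1$ and with $x+y$ as close to $4/\pi$ as we wish.

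Take $P=P_E$ in (4.3) with $E=E_{\sin}$. Lemma 4.2 gives $\|M_1\|_0,\|M_2\|_0\le\beta$. Moreover,
$$P\cos=\beta(x\cos-y\sin),\qquad P\sin=\beta(y\cos-x\sin).$$
Hence $P(\cos+\sin)=\beta(x+y)(\cos-\sin)$. The two functions $\cos\pm\sin$ have mean zero and equal norms, so $\|P\|_0\ge\beta(x+y)$. ∎

*Remark 5.1.* Suppose that $\nu$ is uniform on $N$ states and that the entries of $A$ are at most $g$ in absolute value. Then $\|L\|\le gN$, and (ii) gives $\|A\|_0\le2gN/\pi$. This is the asymptotic form of the bound $g\cot(\pi/2N)$ of Pick (1922). Part (ii) shows that the same constant holds with $gN$ replaced by $\|L\|$, on any state space.
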